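\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathrm{Net}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\atoms}{\mathsf{ATP}}
\newcommand{\atp}{\mathsf{atp}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\bm{E}}
\newcommand{\sd}{\ensuremath{\Sigma^{\diamond}_{1}}}
\newcommand{\pb}{\ensuremath{\Pi^{\Box}_{1}}}
\newcommand{\bsd}{\ensuremath{\mathbf{B}\Sigma^{\diamond}_{1}}}
\newcommand{\ratchet}{\textsc{Ratchet}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Logical Characterization of Ratchet Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
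\maketitle

\begin{abstract}
\noindent
\ratchet{} nets are recurrent graph neural networks whose limits can be computed
by iterating a finite monotone table. Bonet showed that they express exactly the
fragment \bsd{} of the modal $\mu$-calculus. We give a short, self-contained proof
based on one elementary identity, the diagonal rule for least fixed points.
Freezing the neighbors of each vertex, the rule shows at once that the net built
from a formula is regular and that its game is ordered and admissible. Freezing all
variables but one, it shows that both translations are correct. The translations
remain effective and keep their size bounds, and the nets still use max aggregation
and a single clipped layer.
\end{abstract}

\section{Introduction}

A recurrent graph neural network (GNN) repeats one layer of message passing, and
its answer at a vertex is read from the limit. Fixed-point logics are therefore the
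natural languages in which to describe it
\citep{pflueger2024,ahvonen2024,bollen2025}. For set-based aggregation,
\citet{bonet2026} obtained an exact description of a class that he calls
\ratchet{} nets: their vertex queries are those of \bsd, the Boolean combinations
of least fixed-point formulas whose only modality is $\Diamond$.

Most of the work in his proof comes from the fact that a net has two dynamics. In
its \emph{run}, all vertices take one step at a time. In its \emph{game}, each
vertex iterates to convergence while its neighbors are held still, and only then
are the new values exchanged. The \ratchet{} conditions tie the two together, and
the original proof verifies them one by one, for a net with latch registers grouped
into clusters. Beki\v{c}'s principle is invoked separately to relate the registers
to nested formulas.

We observe that all of this is governed by the classical identity
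\[ \mu z.\,g(z,z) \;=\; \mu y.\,\mu z.\,g(z,y), \]
whose proof takes three lines. It gives the following:
\begin{enumerate}[leftmargin=*, label=$\bullet$]
  \item The \ratchet{} conditions. If $z$ is what a vertex reads from itself and $y$
    is what it reads from its neighbors, the left side is the limit of the run and
    the right side is the limit of the game. Regularity, admissibility and order can
    be read off.
  \item Correctness in both directions. If $z$ supplies one variable of an equation
    system and $y$ supplies the others, the identity eliminates that variable
    (Lemma~\ref{lem:elim}). Elimination turns a table into formulas
    (Theorem~\ref{thm:n2l}), and it turns the equations of our net back into the
    formula they came from (Theorem~\ref{thm:l2n}). Latches and clusters are not needed.
\end{enumerate}
The proof relies on no outside result.

Roadmap. We recall the model and the \ratchet{} conditions, prove the identity and
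its consequence for equation systems, and then establish the equivalence. A
comparison with earlier proofs comes last.

\section{GNNs with Set-Based Aggregation}

The definitions in this section and the next are those of \citet{bonet2026}.
A graph $x$ is finite and directed, and may have loops. Its vertex set is $V(x)$,
and $N(u)$ is the set of successors of $u$. Every vertex has an \emph{atomic type}
$\atp(u)$ from a fixed finite set $\atoms$.

A net of width $W$ works with \emph{embeddings} $z\in\R^W$, whose entries $z[i]$ are
its \emph{registers}. For each atomic type $\alpha$ it has an initial embedding
$\bm{e}_\alpha$ and an update
\[ \Net(\alpha,z,S) \;=\; \rho\bigl(\bm{A}_\alpha z+\bm{B}_\alpha({\oplus}S)+\bm{C}_\alpha\bigr). \]
Here $S$ is a finite set of embeddings, the aggregator $\oplus$ maps such sets to
embeddings with ${\oplus}\emptyset=0$, and the activation $\rho$ acts on each
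register. The nets we construct use the componentwise maximum for $\oplus$ and
$\clip(t)=\min(1,\max(0,t))$ for $\rho$. The nets we translate into logic may use
any $\oplus$ and $\rho$.

\section{Recurrent Nets}

The \textbf{run} of a net on a graph is
\[ u^{(0)}=\bm{e}_{\atp(u)},\qquad
   u^{(\ell+1)}=\Net\bigl(\atp(u),u^{(\ell)},\{v^{(\ell)}\mid v\in N(u)\}\bigr). \]
The net is \textbf{converging} if $\Phi_u=\lim_\ell u^{(\ell)}$ exists for every
pointed graph $(x,u)$.

The \textbf{frozen run} for $(\alpha,S)$ iterates $z\mapsto\Net(\alpha,z,S)$ from
$\bm{e}_\alpha$. We write $\T(\alpha,S)$ for its limit and call $\T$ the
\textbf{table}. Take the smallest set that contains $\T(\alpha,S)$ for every
$\alpha$ and each of its own finite subsets $S$, including $\emptyset$. Its
topological closure is the \textbf{vocabulary} $\V$, which is defined provided all
these limits exist. The \textbf{game} on a graph is the sequence
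\[ \E^0_u=\T(\atp(u),\emptyset),\qquad
   \E^{k+1}_u=\T\bigl(\atp(u),\{\E^k_v\mid v\in N(u)\}\bigr). \]
Given a partial order $\preceq$ on $\V$, write $S\sqsubseteq S'$ if for each
$s\in S$ there is $s'\in S'$ with $s\preceq s'$.

\begin{definition}[\ratchet{} nets]
A converging net with finite vocabulary is a \ratchet{} net if, for some partial
order $\preceq$ on $\V$, the following hold on all graphs:
\begin{enumerate}[leftmargin=*, label=$\bullet$, itemsep=0pt]
  \item the net is \textbf{regular}: $\Phi_u=\T(\atp(u),\{\Phi_v\mid v\in N(u)\})$;
  \item the game is \textbf{admissible}: $\lim_k\E^k_u=\Phi_u$;
  \item the game is \textbf{ordered}: $\E^k_u\preceq\E^{k+1}_u$;
  \item the game is \textbf{monotone}: $\T(\alpha,S)\preceq\T(\alpha,S')$ for all
    $S,S'\subseteq\V$ with $S\sqsubseteq S'$.
\end{enumerate}
\end{definition}

\section{Fixed Points and Equation Systems}

Let $D$ be a finite set and order $L=\{0,1\}^D$ componentwise. If $f:L\to L$ is
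monotone, the sequence $0\leq f(0)\leq f^2(0)\leq\cdots$ is constant after at most
$|D|$ steps. Its limit is a fixed point, and by induction it lies below every $z$
with $f(z)\leq z$. It is thus the least fixed point of $f$, written $\mu f$ or
$\mu z.f(z)$.

\begin{lemma}[Diagonal rule]
\label{lem:diag}
Let $g:L\times L\to L$ be monotone in both arguments, and let
$G(y)=\mu z.g(z,y)$. Then $G$ is monotone and $\mu G=\mu z.g(z,z)$.
\end{lemma}
\begin{proof}
Each iterate of $g(\cdot,y)$ from $0$ is monotone in $y$, hence so is $G$.
Let $a=\mu z.g(z,z)$ and $b=\mu G$. From $g(a,a)=a$ we get $G(a)\leq a$, so
$b\leq a$. From $G(b)=b$ we get $g(b,b)=b$, so $a\leq b$.
\end{proof}

We consider the formulas
\[ \varphi::= p\mid\neg p\mid X\mid\varphi\land\varphi\mid\varphi\lor\varphi
   \mid\Diamond\varphi\mid\mu X.\varphi \]
with their usual meaning: $\Diamond\varphi$ holds at $u$ if $\varphi$ holds at some
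$v\in N(u)$, and $\mu X.\varphi$ is the least fixed point of $X\mapsto\varphi$ on
vertex sets. Each atomic type is a proposition, and the atomic type of a vertex
determines which propositions hold there. (For overlapping labels, take their joint
valuations as the atomic types.) The closed formulas of this grammar form \sd. Their
duals, written with $\Box$ and $\nu$, form \pb, and \bsd{} is the Boolean closure of
the two classes. A \pb{} formula is equivalent to the negation of its dual, so we
write every \bsd{} formula with $\land,\lor,\neg$ over \sd{} formulas, its \emph{blocks}.

A \textbf{system} is a finite family $\zeta=(\zeta_i)_{i\in I}$ of formulas of the
grammar, with free variables among $(X_i)_{i\in I}$. It stands for the equations
$X_i=\zeta_i$. A valuation on a graph $x$ is a matrix $z\in\{0,1\}^{V(x)\times I}$.
Its column $i$ is the vertex set assigned to $X_i$, and its row $z_u$ is a Boolean
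embedding. Evaluating all the $\zeta_i$ under $z$ gives a new valuation $\zeta(z)$.
This map is monotone, and $\mu\zeta$ is the \emph{least solution} of the system.

To \textbf{eliminate} $X_i$, replace $\zeta_i$ by $\eta=\mu X_i.\zeta_i$ and
substitute $\eta$ for the free occurrences of $X_i$ in the other formulas, avoiding
capture.

\begin{lemma}[Elimination]
\label{lem:elim}
Eliminating each variable of $\zeta$ once, in any order, gives \sd{} formulas
$(\theta_i)_{i\in I}$ such that $(x,u)\vDash\theta_i$ iff $(\mu\zeta)_u[i]=1$, for
every pointed graph $(x,u)$.
\end{lemma}
\begin{proof}
Consider the elimination of one variable $X_i$. Let $g(z,y)$ be the value of $\zeta$
when $X_i$ is read from $z$ and all other variables from $y$, so that
$g(z,z)=\zeta(z)$. Fix $y$. Column $i$ of a fixed point of $g(\cdot,y)$ can be any
fixed point of $X_i\mapsto\zeta_i$, and it determines the other columns
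monotonically. So the least fixed point $G(y)$ has the value of $\eta$ in column $i$
and the value of $\zeta_j[X_i:=\eta]$ in each column $j\neq i$. That is, $G$ is the
map of the new system. By Lemma~\ref{lem:diag}, the least solution is unchanged.

An eliminated variable never becomes free again, so the final formulas are closed.
Their map is constant, and its value is therefore the least solution.
\end{proof}

\section{Equivalence with \bsd}

We now prove the two halves of Bonet's theorem.

\begin{theorem}[Net-to-logic]
\label{thm:n2l}
For every \ratchet{} net there are \bsd{} formulas $(\gamma_e)_{e\in\V}$ such that
$\Phi_u=e$ iff $(x,u)\vDash\gamma_e$, for every pointed graph $(x,u)$. They are
computable from the table and its order.
\end{theorem}
\begin{proof}
Take one variable for each $e\in\V$, and the system
\[ \zeta_e\;=\bigvee_{(\alpha,S)\,:\;e\,\preceq\,\T(\alpha,S)}
   \Bigl(\alpha\land\bigwedge_{s\in S}\Diamond X_s\Bigr), \]
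where $S$ ranges over the subsets of $\V$ and empty conjunctions are omitted. Fix a
graph and let $z^k=\zeta^{k+1}(0)$. We show by induction on $k$ that
\[ z^k_u[e]=1\iff e\preceq\E^k_u . \]
Let $\alpha=\atp(u)$. Under the valuation $0$ only disjuncts with $S=\emptyset$ can
hold, so $z^0_u[e]=1$ iff $e\preceq\T(\alpha,\emptyset)=\E^0_u$. For the step, put
$S'=\{\E^k_v\mid v\in N(u)\}$. By the inductive hypothesis,
$\bigwedge_{s\in S}\Diamond X_s$ holds at $u$ under $z^k$ iff $S\sqsubseteq S'$.
Hence $z^{k+1}_u[e]=1$ iff $e\preceq\T(\alpha,S)$ for some $S\sqsubseteq S'$. As the
game is monotone and $S'\sqsubseteq S'$, this is equivalent to
$e\preceq\T(\alpha,S')=\E^{k+1}_u$.

Since the game is admissible and $\V$ is finite, $\E^k_u=\Phi_u$ for all large $k$.
Lemma~\ref{lem:elim} thus yields \sd{} formulas $\theta_e$ that hold at $u$ iff
$e\preceq\Phi_u$. Set $\gamma_e=\theta_e\land\bigwedge_{d\succ e}\neg\theta_d$.
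\end{proof}

As in the original, the translation starts from the table, and the system is linear
in the size of the table when definitions are shared. Indeed, each row $(\alpha,S)$
gives one conjunction, which is referenced at most $|\V|$ times, and the sets $S$
listed in the table have average size $|\V|/2$. The closed formulas may be larger.

\begin{theorem}[Logic-to-net]
\label{thm:l2n}
From every \bsd{} formula $\gamma$ one can compute a \ratchet{} net and a register
$m$ such that $(x,u)\vDash\gamma$ iff $\Phi_u[m]=1$, for every pointed graph
$(x,u)$. The net has max aggregation, clipped activation, weights in $\{-1,0,1\}$,
and width $W$ linear in the size of $\gamma$. Its run is constant after
$W\cdot|V(x)|$ steps.
\end{theorem}
\begin{proof}
Let $I$ be the set of nodes in the syntax trees of the blocks of $\gamma$, and let
$\varphi_i$ be the subformula at node $i$. Rename bound variables so that a $\mu$ at
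node $i$ binds $X_i$. Each node gets one equation and one register:
\begin{center}
\begin{tabular}{lll}
\toprule
$\varphi_i$ & $\zeta_i$ & $\Net(\alpha,z,S)[i]$, before clipping\\
\midrule
literal $\lambda$         & $\lambda$       & $1$ if $\lambda$ holds at type $\alpha$, else $0$\\
$X_j$                     & $X_j$           & $z[j]$\\
$\mu X_i.\varphi_j$       & $X_j$           & $z[j]$\\
$\varphi_j\land\varphi_k$ & $X_j\land X_k$  & $z[j]+z[k]-1$\\
$\varphi_j\lor\varphi_k$  & $X_j\lor X_k$   & $z[j]+z[k]$\\
$\Diamond\varphi_j$       & $\Diamond X_j$  & $(\max S)[j]$\\
\bottomrule
\end{tabular}
\end{center}
All initial embeddings are $0$. The update sends Boolean inputs to Boolean outputs,
and it is monotone in $z$ and in $\max S$.

\step{Step 1: the run evaluates the blocks.}
On Boolean inputs, register $i$ computes $\zeta_i$. So the run on a graph $x$ is
$0,\zeta(0),\zeta^2(0),\ldots$, and it reaches $\Phi=\mu\zeta$ within
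$|I|\cdot|V(x)|$ steps.

Eliminate the variables of $\zeta$, children before parents. We claim that
eliminating $X_i$ turns $\zeta_i$ into $\varphi_i$, up to binders that bind nothing.
By induction, the variable $X_j$ of each child $j$ has by then been replaced in
$\zeta_i$ by $\varphi_j$. Nothing else has been substituted in $\zeta_i$, because the
remaining free variables belong to $i$ or to its ancestors. Prefixing $\mu X_i$ now
restores the binder at node $i$ if there is one, and is vacuous otherwise. This
proves the claim. If $i$ is the root of a block, then $\varphi_i$ is closed and later
eliminations do not affect it. By Lemma~\ref{lem:elim}, $\Phi_u[i]=1$ iff
$(x,u)\vDash\varphi_i$.

\step{Step 2: the net is a \ratchet{} net.}
For $S\subseteq\{0,1\}^I$, the frozen run iterates a monotone map on $\{0,1\}^I$ from
$0$, so it converges. Hence $\V$ is defined and is a subset of $\{0,1\}^I$, which we
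order componentwise. If $S\sqsubseteq S'$, then $\max S\leq\max S'$, and comparing
the two frozen runs step by step gives $\T(\alpha,S)\leq\T(\alpha,S')$. So the game
is monotone.

For valuations $z,y$ on a graph, define the monotone map
\[ g(z,y)_u=\Net\bigl(\atp(u),z_u,\{y_v\mid v\in N(u)\}\bigr). \]
Then $g(z,z)=\zeta(z)$. Iterating $g(\cdot,y)$ from $0$ performs a frozen run at each
vertex, so the map $G$ of Lemma~\ref{lem:diag} is
\[ G(y)_u=\T\bigl(\atp(u),\{y_v\mid v\in N(u)\}\bigr). \]
Since $\max\{0\}=0=\max\emptyset$, we have $\E^0=G(0)$, and hence
$\E^k=G^{k+1}(0)$. Lemma~\ref{lem:diag} says that $G$ is monotone and $\mu G=\Phi$.
The game is therefore increasing (\emph{ordered}), its limit is $\Phi$
(\emph{admissible}), and $G(\Phi)=\Phi$ (\emph{regular}).

\step{Step 3: the Boolean combination.}
Give each connective of $\gamma$ outside the blocks a new register, initially $0$.
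Use the rules above for $\land$ and $\lor$, and $1-z[j]$ for a negation with child
$j$. The registers in $I$ do not read the new ones, and a new register reads only its
children at the same vertex. So in any run, frozen or not, once the registers in $I$
have settled on $z$ at a vertex, the new ones settle on values that depend only on
$z$, within $W-|I|$ further steps. Write $\widehat z$ for the resulting embedding.

The enlarged net thus reaches $\widehat{\Phi_u}$ within $W\cdot|V(x)|$ steps, and its
table sends $(\alpha,\{\widehat s\mid s\in S\})$ to $\widehat{\T(\alpha,S)}$. Hence
the injective map $z\mapsto\widehat z$ carries the limits, table, vocabulary and game
of the first net onto those of the enlarged one. Transporting the order along this
map preserves all the \ratchet{} conditions. By Step~1, the register $m$ at the root
of $\gamma$ settles on the truth value of $\gamma$.
\end{proof}

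\subsection{Example}

Let $\mathrm r$ mark the red vertices. The formula $\mu X.(\mathrm r\lor\Diamond X)$
has five nodes and gives the system
\[ X_1=X_2,\qquad X_2=X_3\lor X_4,\qquad X_3=\mathrm r,\qquad
   X_4=\Diamond X_5,\qquad X_5=X_1 . \]
Eliminating $X_5,\ldots,X_1$ in turn leaves $\mu X_1.(\mathrm r\lor\Diamond X_1)$ in
the first equation, once vacuous binders are dropped. At a vertex whose shortest path
to a red vertex has length $d$, register $1$ switches on at step $4d+3$ of the run
and at step $d$ of the game. The two move at different speeds, and
Lemma~\ref{lem:diag} guarantees that they stop at the same place.

\section{Related Work}

\paragraph{\citet{bonet2026}.}
The equivalence is his, and his proof is the only earlier one that we know of. We
keep his system $(\zeta_e)_{e\in\V}$, his gates, and his idea of ordering embeddings
by the registers inside the blocks. His two proofs contain seven auxiliary lemmas,
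and both appeal to Beki\v{c}'s principle. For net-to-logic, one induction replaces
his soundness and minimality lemmas. The larger saving is in logic-to-net. There he
adds a latch for each bound variable, groups the variables into strongly connected
clusters, and analyzes the fixed points of the resulting map. He then proves
regularity by altering the limit at one vertex, order by an induction, and
admissibility by two more inductions that bound the game from both sides. Here the
net is just the syntax tree, its correctness reuses Lemma~\ref{lem:elim}, and the
three conditions are one instance of Lemma~\ref{lem:diag}. His other results, among
them the inflationary compiler and the barrier, are neither used nor reproved.

\paragraph{Fixed-point calculus.}
Lemmas~\ref{lem:diag} and~\ref{lem:elim} are classical, and we claim only their use
here. The first is the diagonal rule, and the second is a form of Gaussian
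elimination, or of the principle of \citet{bekic1984}; see \citet{arnold2001}.
\citet[Lemma~2.1]{neele2024} give the same proof of the diagonal rule and use it to
derive Beki\v{c}'s rule. Systems with one operator per equation are standard in model
checking \citep{cleaveland1993}.

\paragraph{Message passing and logic.}
Representing subformulas by registers with clipped affine updates goes back to
\citet{barcelo2020}; the survey of \citet{kuusisto2026} presents the version with max
aggregation. \citet{kuusisto2013} evaluates least fixed points by message passing,
and \citet{reiter2017} shows that the outcome is the same under every fair
asynchronous timing. Step~2 is close to this in spirit, since the run and the game
schedule the same monotone updates in two ways.

\section{Conclusions}

The equivalence between \ratchet{} nets and \bsd{} rests on the fact that a least
fixed point may be computed in two nested stages. Separating a vertex from its
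neighbors gives the game of a net, and separating one variable from the others gives
the binders of a formula. What remains is an induction along the game, an induction
on the syntax tree, and a Boolean readout.

\begin{thebibliography}{99}

\bibitem[Ahvonen et~al.(2024)]{ahvonen2024}
Ahvonen, V.; Heiman, D.; Kuusisto, A.; and Lutz, C. 2024.
Logical characterizations of recurrent graph neural networks with reals and floats.
In \emph{NeurIPS}.

\bibitem[Arnold and Niwi\'nski(2001)]{arnold2001}
Arnold, A.; and Niwi\'nski, D. 2001.
\emph{Rudiments of $\mu$-Calculus}. North-Holland.

\bibitem[Barcel\'o et~al.(2020)]{barcelo2020}
Barcel\'o, P.; Kostylev, E.~V.; Monet, M.; P\'erez, J.; Reutter, J.~L.; and Silva, J.~P. 2020.
The logical expressiveness of graph neural networks. In \emph{ICLR}.

\bibitem[Beki\v{c}(1984)]{bekic1984}
Beki\v{c}, H. 1984.
Definable operations in general algebras, and the theory of automata and flowcharts.
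In \emph{Programming Languages and Their Definition}, LNCS 177. Springer.

\bibitem[Bollen et~al.(2025)]{bollen2025}
Bollen, J.; Van den Bussche, J.; Vansummeren, S.; and Virtema, J. 2025.
Halting recurrent GNNs and the graded $\mu$-calculus. In \emph{KR}.

\bibitem[Bonet(2026)]{bonet2026}
Bonet, B. 2026.
Recurrent graph neural networks with set-based aggregation. arXiv:2609.15932.

\bibitem[Cleaveland and Steffen(1993)]{cleaveland1993}
Cleaveland, R.; and Steffen, B. 1993.
A linear-time model-checking algorithm for the alternation-free modal mu-calculus.
\emph{Formal Methods in System Design}, 2(2): 121--147.

\bibitem[Kuusisto(2013)]{kuusisto2013}
Kuusisto, A. 2013.
Modal logic and distributed message passing automata. In \emph{CSL}.

\bibitem[Kuusisto and Lutz(2026)]{kuusisto2026}
Kuusisto, A.; and Lutz, C. 2026.
Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011.

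\bibitem[Neele and van~de Pol(2024)]{neele2024}
Neele, T.; and van de Pol, J. 2024.
Operations on fixpoint equation systems.
\emph{Logical Methods in Computer Science}, 20(3): 5:1--5:32.

\bibitem[Pflueger et~al.(2024)]{pflueger2024}
Pflueger, M.; Tena Cucala, D.; and Kostylev, E.~V. 2024.
Recurrent graph neural networks and their connections to bisimulation and logic.
In \emph{AAAI}.

\bibitem[Reiter(2017)]{reiter2017}
Reiter, F. 2017.
Asynchronous distributed automata: A characterization of the modal mu-fragment.
In \emph{ICALP}. arXiv:1611.08554.

\end{thebibliography}

\end{document}
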